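# Learning Instrumental Variables from Fourth Moments: A Complete Polynomial-Time Algorithm and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariate is often an instrument only after conditioning on the right set of other covariates. We show that in linear non-Gaussian models this set can be found without enumerating subsets. Our algorithm runs in polynomial time and returns a list of candidate effects, each with instruments and a conditioning set. The list contains the true effect whenever a conditional instrument exists. The graph is unknown and may be dense, the number of latent variables is unknown and unbounded, and faithfulness is not assumed. Moments up to order four suffice as input if the fourth cumulants of the errors share a sign or are generic. With moments up to order three, any list with this guarantee can be forced to have exponential length. For generic parameters, we also characterize the wrong entries of the list and determine exactly which of them the distribution cannot refute.

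## 1 CONTRIBUTION

Let $\mathcal G$ be a directed acyclic graph (DAG) whose vertices are a treatment $X$, an outcome $Y$, a set $\mathbf V$ of $p$ observed pre-treatment covariates, and finitely many latent variables. Each vertex satisfies

$$v=\sum_{j\in par_{\mathcal G}(v)}\lambda_{vj}\,j+e_v, \tag{1}$$

where the errors are independent, centered and non-Gaussian, with finite positive variances. We want the effect $\beta=\lambda_{YX}$ without knowing $\mathcal G$.

Silva and Shimizu (2015), abbreviated SS, approach this problem by searching for conditional instrumental variables (IVs). Their Theorem 4 is a completeness guarantee for that search. They point out that it misses instruments confounded with the treatment, and that the search is computationally infeasible in general. Our main result removes both limitations, along with two assumptions.

| | Theorem 4 of SS | Theorem 7 below |
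|---|---|---|
| Instruments required | two | any fixed number $q\ge1$ |
| Open back-door or collider paths from instrument to treatment | excluded | allowed |
| Faithfulness | assumed | not assumed |
| Cost in $p$ | exponential | polynomial |

In both results, completeness means that the true effect is among the values that pass the tests. Some wrong values cannot be avoided. We describe them exactly (Theorems 6 and 8), and we show that moments of order four are necessary (Proposition 10). As in the theory of SS, population quantities are taken as given.

Section 2 reviews the problem. Section 3 gives the algorithm and its guarantees, Section 4 treats what remains ambiguous, and Section 5 works through an example. Proofs not given in the text are in the Appendix.

## 2 BACKGROUND

We assume that $Y$ has no children and is the only child of $X$. Latent mediators, if any, are absorbed into $\beta$. Let $\mathcal G_0$ be $\mathcal G$ without the edge $X\to Y$, and put $Y_b=Y-bX$. Then $Y_\beta$ is the outcome of the model on $\mathcal G_0$. A vertex counts as its own ancestor and descendant.

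Write $r_{v\cdot\mathbf Z}$ for the least-squares residual of $v$ on $\mathbf Z$, and $\sigma_{uv.\mathbf Z}=\operatorname{cov}(r_{u\cdot \mathbf Z},v)$. Let $\mathbf W\neq\emptyset$ and $\mathbf Z$ be disjoint subsets of $\mathbf V$.

- The pair $(\mathbf W,\mathbf Z)$ is *linked* if the graph on $\mathbf W\cup\{X\}$ that joins $u$ and $v$ when $\sigma_{uv.\mathbf Z}\ne0$ is connected. This depends on $\mathbf Z$ only through the residuals $r_{W\cdot\mathbf Z}$, $W\in\mathbf W$.
- The pair is *valid* if it is linked and $\mathbf Z$ d-separates $\mathbf W$ from $Y$ in $\mathcal G_0$.

For $\mathbf W=\{W\}$, validity is the criterion of Brito and Pearl (2002), with relevance in the form $\sigma_{WX.\mathbf Z}\neq0$ required by the formula $\beta=\sigma_{WY.\mathbf Z}/\sigma_{WX.\mathbf Z}$. Several such instruments with a common $\mathbf Z$ form a valid pair. In particular, the hypotheses of Theorem 4 of SS give a valid pair with $|\mathbf W|=2$.

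### 2.1 Previous Work

The journal version of SS (Silva and Shimizu, 2017) still requires two instruments and rank faithfulness. The closest later work is that of Xie et al. (2022), who derive an independence condition for a single instrument, study its graphical implications and use it to select candidates. Guo et al. (2024, 2026) give tests for nonlinear additive models when the covariates to adjust for are specified. Cheng et al. (2022) obtain pairs of instruments from a partial ancestral graph, which must first be learned by conditional independence tests. To our knowledge, none of these methods finds the conditioning set in polynomial time on unrestricted graphs.

Another approach recovers the mixing matrix of the model by overcomplete independent component analysis (Hoyer et al., 2008; Salehkaleybar et al., 2020; Dai et al., 2026). The related cumulant methods of Schkoda et al. (2024) and Tramontano et al. (2025) use an order that grows with the number of confounders. Delbianco (2026) tests one given instrument with fourth cumulants under a single confounder.

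When the graph is known, van der Zander et al. (2015) find a conditional instrument in polynomial time by restricting attention to ancestors.

### 2.2 Directions

We also reduce to ancestors, but we never learn which variables they are. We use a test that accepts every sink, and possibly other variables too. The main observation is that deleting *any* accepted variable preserves every decomposition of the observed variables into two independent parts. A greedy sequence of deletions therefore never needs to backtrack.

Several ingredients are borrowed. The matrix space $\mathcal H$ below comes from fourth-order source separation (De Lathauwer et al., 2007). Recursive elimination appears, with different tests, in Tashiro et al. (2014) and Akbari et al. (2021). Theorem 6 refines the choke points of SS and is close to the criteria of Xie et al. (2022) and Dai et al. (2022). Theorem 8 uses the exchange of error terms of Hoyer et al. (2008).

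## 3 THEORY

### 3.1 Preliminaries

Write $O=(\mathbf V,X,Y)=Ae$, where $A$ has one column $a_m$ for each vertex $m$. The covariance matrix $\Sigma$ of $O$ is positive definite. *Almost everywhere* (a.e.) means outside a Lebesgue null set of coefficients and error variances, for fixed $\mathcal G$. We use Menger's theorem and four other standard facts.

- **(F1)** Two linear forms in the errors are independent if and only if no error occurs in both (the Darmois–Skitovich theorem; Kagan et al., 1973).
- **(F2)** If two models give $O$ the same law, the nonzero columns of their matrices $A$ determine the same set of lines (Kagan et al., 1973, Chapter 10; Eriksson and Koivunen, 2004). Errors with proportional columns can first be merged, and they stay non-Gaussian by Cramér's theorem.
- **(F3)** $\mathbf Z$ d-separates two sets if and only if they become disconnected after restricting the DAG to the ancestors of the three sets and deleting the edges out of $\mathbf Z$ (Darwiche, 2009, Chapter 4).
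- **(F4)** If $\mathbf Z$ d-connects $u$ and $v$, then $\sigma_{uv.\mathbf Z}\neq0$ a.e. (Spirtes et al., 2000, Chapter 3).

The algorithm reads only $\Sigma$ and the space

$$\mathcal H=\operatorname{span}\{a_ma_m^T: m\text{ a vertex of }\mathcal G\}.$$

Its dimension is $O(p^2)$, however many latent variables there are.

**Lemma 1.** *The law of $O$ determines $\mathcal H$. Suppose that the errors have finite fourth cumulants $\kappa_m$, and arrange the fourth cumulants of $O$ as a $(p+2)^2\times(p+2)^2$ matrix. Its range is $\mathcal H$ if the $\kappa_m$ are all positive or all negative. For each $A$, the same holds for almost every $\kappa$.*

***Proof of Lemma 1.*** The first claim follows from (F2). The cumulant matrix is $Q\operatorname{diag}(\kappa)Q^T$, where $Q$ has columns $\operatorname{vec}(a_ma_m^T)$. Its range lies in that of $Q$, with equality when $\operatorname{diag}(\kappa)$ is definite. Hence some minor of order $\operatorname{rank}Q$ is a nonzero polynomial in $\kappa$. $\Box$

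### 3.2 The Role of Non-Gaussianity

Let $E$ be $\{Y_b\}$ or $\{X,Y\}$. The second choice is needed only for Theorem 9. For $S\subseteq\mathbf V$, let $\langle S,E\rangle$ be the linear span of these variables, with covariance as inner product. For $f$ in this space, $f_k$ is the coefficient of the covariate $k$ in the basis $S\cup E$, and $f[m]$ is the coefficient of the error $e_m$. A covariate $k$ is *absent* from a subspace if $f_k=0$ throughout it. Otherwise it *appears* there.

We view the elements of $\mathcal H$ as bilinear forms. They are exactly the forms $M(f,g)=\sum_m t_mf[m]g[m]$ with real $t_m$.

Call a subspace $L\subseteq\langle S,E\rangle$ a *summand* if it is independent of its orthogonal complement $L^\perp$. By (F1), this means that $M(L,L^\perp)=0$ for all $M\in\mathcal H$. Equivalently, $L$ is invariant under the operators $M^\sharp$ on $\langle S,E\rangle$ defined by $\operatorname{cov}(M^\sharp f,g)=M(f,g)$. The smallest summand containing given vectors is therefore found by applying these operators until the span stops growing.

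For $T\subseteq\mathbf V$, let $R(T,b)$ be the smallest summand of $\langle T,Y_b\rangle$ containing $r_{Y_b\cdot T}$. Note that $R(T,b)^\perp\subseteq\langle T\rangle$. Let $F(T,b)$ be the set of members of $T$ absent from $R(T,b)$.

**Lemma 2.** *Let $L\subseteq\langle T\rangle$ be a summand of $\langle T,Y_b\rangle$. Let the members of $\mathbf W\subseteq T$ be absent from $L^\perp$, and put $\mathbf Z=T\setminus\mathbf W$. Then $\mathbf W\subseteq F(T,b)$, $r_{Y_b\cdot\mathbf Z}\in L^\perp$, and $r_{W\cdot\mathbf Z}\in L$ for all $W\in\mathbf W$.*

***Proof of Lemma 2.*** The summand $L^\perp$ contains $r_{Y_b\cdot T}$, so it contains $R(T,b)$. No member of $\mathbf W$ appears in $r_{Y_b\cdot T}$, so this residual equals $r_{Y_b\cdot\mathbf Z}$. The complement of $L$ within $\langle T\rangle$ is $L^\perp\cap\langle T\rangle\subseteq\langle\mathbf Z\rangle$, and $r_{W\cdot\mathbf Z}$ is orthogonal to it. $\Box$

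A *certificate* is a triple $(\mathbf W,\mathbf Z,b)$ such that $(\mathbf W,\mathbf Z)$ is linked and $\mathbf W\subseteq F(\mathbf W\cup\mathbf Z,b)$. By Lemma 2, each $r_{W\cdot\mathbf Z}$ is then independent of $r_{Y_b\cdot\mathbf Z}$. In particular,

$$\sigma_{WY.\mathbf Z}=b\,\sigma_{WX.\mathbf Z}\qquad(W\in\mathbf W). \tag{2}$$

This determines $b$, since some $\sigma_{WX.\mathbf Z}$ is nonzero.

Let $\Gamma_T$ be the graph of nonzero entries of the inverse covariance matrix of $T\cup\{X\}$. Define $I(T,b)$ as the set of covariates connected to $X$ in the subgraph of $\Gamma_T$ induced by $F(T,b)\cup\{X\}$.

For $F'\subseteq T$, the principal submatrix of this inverse on $F'\cup\{X\}$ is the inverse of the partial covariance matrix of $F'\cup\{X\}$ given $T\setminus F'$. A positive definite matrix and its inverse have the same connected components. Consequently $(I(T,b),T\setminus I(T,b),b)$ is a certificate whenever $I(T,b)\ne\emptyset$, and

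$$P\subseteq F'\subseteq F(T,b)\ \text{ and }\ (P,T\setminus F')\text{ linked}\quad\Longrightarrow\quad P\subseteq I(T,b). \tag{3}$$

It remains to choose $T$ and $b$. Call $k\in S$ *removable* from $(S,E)$ if some $M\in\mathcal H$ satisfies

$$M(f,g)=f_k\,g_k\qquad\text{for all }f,g\in\langle S,E\rangle. \tag{4}$$

Deciding this amounts to solving a linear system. Call a set *reachable* for $E$ if it arises from $\mathbf V$ by deleting removable covariates one at a time.

**Lemma 3 (Deletion).**

*(a) A covariate removable from $(S,E)$ is removable from $(S',E)$ for every $S'\subseteq S$ containing it. Removability for $\{X,Y\}$ implies removability for $\{Y_b\}$.*

*(b) If a vertex set $\mathcal A$ contains $Y$ and is closed under parents in $\mathcal G_0$, then $\mathcal A\cap\mathbf V$ is reachable for $\{Y_\beta\}$. The same holds with $\mathcal G$ and $\{X,Y\}$.*

*(c) Let $k$ be removable from $(S,E)$, and let $L$ be a summand of $\langle S,E\rangle$. Then $k$ is absent from $L$ or from $L^\perp$. Moreover, $L\cap\Omega$ is a summand of $\Omega=\langle S\setminus\{k\},E\rangle$, with complement $L^\perp\cap\Omega$.*

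***Proof of Lemma 3.*** For (a), restrict (4) to the smaller space.

For (b), suppose $S\supsetneq\mathcal A\cap\mathbf V$, and let $k$ be the last member of $S\setminus\mathcal A$ in a topological order. Among the variables $S\cup E$, the error $e_k$ occurs only in $k$. Thus $f[k]=f_k$, and $M=a_ka_k^T$ satisfies (4).

For (c), we have $f_kg_k=M(f,g)=0$ for all $f\in L$ and $g\in L^\perp$. So $k$ is absent from one of the two spaces, say $L$. Then $L\subseteq\Omega$ and $\Omega=L\oplus(L^\perp\cap\Omega)$. $\Box$

Fix $P\subseteq\mathbf V$. Starting from $\mathbf V$, delete removable covariates outside $P$ until none is left. The final set $T$ does not depend on the order. Indeed, the first member of $T$ deleted in another run would, by (a), be removable from $T$. We call $T$ the *core* of $P$, written $\operatorname{core}(P,b)$ when $E=\{Y_b\}$. It can be obtained by deletions from any reachable set containing $P$.

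Although $\beta$ is unknown, only a few values of $b$ need to be tried.

**Lemma 4 (Candidate Effects).** *For each nonempty $P$, one can compute a set $B(P)$ of at most $(p+1)^2$ numbers that contains every $b$ with $I(\operatorname{core}(P,b),b)\neq\emptyset$. This takes $O(p^8)$ arithmetic operations, plus finding the real roots of at most $p$ univariate polynomials of degree at most $p+2$.*

> **Algorithm 1.** Input: $\Sigma$, a basis of $\mathcal H$, and an integer $q\geq 1$.
>
> For each $P\subseteq\mathbf V$ with $|P|=q$, and each $b\in B(P)$:
>
> 1. Compute $T=\operatorname{core}(P,b)$.
> 2. Compute $\mathbf W=I(T,b)$.
> 3. If $|\mathbf W|\ge q$, report $(\mathbf W,T\setminus\mathbf W,b)$.

### 3.3 Equivalence Class Characterization

Fix a pair $(\mathbf W,\mathbf Z)$. Let $\mathcal G^{\mathbf Z}$ be $\mathcal G$ without the edges out of $\mathbf Z$, and let $\tilde v$ be the variable at $v$ when (1) is run on this graph with the same errors. The coefficient $\tilde v[m]$, also written $\tau_{mv}$, is the sum of the coefficient products along the directed paths from $m$ to $v$ in $\mathcal G^{\mathbf Z}$. Put $\tilde Y_b=\tilde Y-b\tilde X$. Induction along a topological order gives

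$$v=\tilde v+\sum_{z}\gamma_{vz}\,z, \tag{5}$$

where $z$ ranges over the proper ancestors of $v$ in $\mathbf Z$. In particular, $\{\tilde v:v\in T\}$ spans $\langle T\rangle$ whenever $\mathbf Z\subseteq T\subseteq \mathbf V$.

Let $N$ be the set of ancestors of $\mathbf W\cup\mathbf Z$. Restrict $\mathcal G^{\mathbf Z}$ to $N$, and let $D$ be the union of the connected components that meet $\mathbf W$. Both $D$ and $N\setminus D$ are closed under parents in $\mathcal G^{\mathbf Z}$. We call the errors $e_m$ with $m\in D$ the *$D$-errors*. Set

$$L^*=\langle\tilde v:v\in\mathbf V\cap D\rangle,\qquad F^*=(\mathbf V\cap D)\setminus\mathbf Z,\qquad T^*=\mathcal A\cap\mathbf V,$$

where $\mathcal A$ is the set of ancestors of $\mathbf W\cup\mathbf Z\cup\{Y\}$ in $\mathcal G_0$. Only $D$-errors occur in $L^*$.

**Lemma 5.**

*(a) $r_{W\cdot\mathbf Z}\in L^*$ for all $W\in\mathbf W$.*

*(b) $\mathbf Z$ d-separates $\mathbf W$ from $Y$ in $\mathcal G_0$ if and only if every directed path from $D$ to $Y$ in $\mathcal G^{\mathbf Z}$ contains $X$.*

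*(c) If the pair is valid, then $L^*$ is a summand of $\langle T^*,Y_\beta\rangle$, the members of $F^*$ are absent from its complement, and $\mathbf W\subseteq I(T^*,\beta)$.*

A *choke point* of the pair is a vertex that lies on every directed path from $D$ to $\{X,Y\}$ in $\mathcal G^{\mathbf Z}$. Endpoints are allowed.

**Theorem 6 (Choke Point Equivalence Class).** *Almost everywhere, the following are equivalent for every linked pair $(\mathbf W,\mathbf Z)$:*

*(i) $(\mathbf W,\mathbf Z,b)$ is a certificate for some $b$;*

*(ii) for some $b$, the residual $r_{Y_b\cdot\mathbf Z}$ is independent of each $r_{W\cdot\mathbf Z}$, $W\in\mathbf W$;*

*(iii) the pair has a choke point $C$.*

*In that case $b=\tau_{CY}/\tau_{CX}$. Moreover, $b=\beta$ if and only if the pair is valid, which holds if and only if $X$ is a choke point.*

### 3.4 Completeness

**Theorem 7 (Completeness in Polynomial Time).** *Fix $q\ge1$. For every model (1), at every parameter value:*

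*(a) If a valid pair with at least $q$ instruments exists, Algorithm 1 reports a triple with $b=\beta$.*

*(b) The algorithm reports at most $\binom pq(p+1)^2$ triples, and each is a certificate.*

*(c) It uses $O(p^{q+9})$ arithmetic operations, besides the root finding of Lemma 4. On rational input it can be run in time polynomial in the input length.*

By Theorem 6, a.e. the triple in (a) consists of true instruments and a correct conditioning set.

***Proof of Theorem 7.*** For (a), take $E=\{Y_\beta\}$. By Lemmas 3(b) and 5(c), there is a reachable set $T$ with $|I(T,\beta)|\ge q$, namely $T^*$. Choose such a $T$ of smallest size, and write

$$F=F(T,\beta),\qquad Z_0=T\setminus F,\qquad L=R(T,\beta)^\perp.$$

In the partial covariance graph of $F\cup\{X\}$ given $Z_0$, the component of $X$ is $I(T,\beta)\cup\{X\}$. Let $P$ be the first $q$ covariates met by a breadth-first search from $X$ in this graph. Then $(P,Z_0)$ is linked.

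Suppose that some $k\in T\setminus P$ is removable. Put $T'=T\setminus\{k\}$ and $F'=F\setminus\{k\}$. Lemmas 3(c) and 2 give $F'\subseteq F(T',\beta)$. There are two cases.

- If $k\in F$, then $T'\setminus F'=Z_0$.
- If $k\notin F$, then $k$ appears in $L^\perp$, so it is absent from $L$ by Lemma 3(c). For $W\in P$, Lemma 2 gives $r_{W\cdot Z_0}\in L$. This residual does not involve $k$, so it is also the residual of $W$ on $Z_0\setminus\{k\}=T'\setminus F'$.

In both cases $(P,T'\setminus F')$ is linked, and (3) gives $P\subseteq I(T',\beta)$. Since $T'$ is reachable, this contradicts the choice of $T$.

Hence no member of $T\setminus P$ is removable, which means that $T=\operatorname{core}(P,\beta)$. Lemma 4 gives $\beta\in B(P)$, and the iteration for $(P,\beta)$ reports a triple.

Part (b) follows from Lemma 4 and the discussion preceding (3).

For (c), one Gaussian elimination on a matrix with $O(p^2)$ rows and columns decides (4) for all $k$ at once, in $O(p^6)$ operations. A core therefore costs $O(p^7)$, which also covers the computation of $R(T,b)$ and $I(T,b)$. There are $O(p^{q+2})$ iterations.

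On rational input, (2) shows that every reported $b$ is rational. So only rational roots are needed, and these can be found in polynomial time (Lenstra et al., 1982). A basis of $R(T,b)$ can be chosen among the images of $r_{Y_b\cdot T}$ under products of at most $p$ basis operators. All numbers therefore have polynomial length. $\Box$

## 4 CHALLENGES AND HOW FAR THEY CAN BE MET

Suppose a valid pair with at least $q$ instruments exists, and no invalid linked pair with at least $q$ candidate instruments has a choke point. By Theorems 6 and 7, a.e. Algorithm 1 then reports the single value $\beta$. Without the second assumption it may report others. For $q=1$, for example, a parentless covariate whose children are $X$ and $Y$ is its own choke point.

To see which wrong values could be eliminated, let $\mathcal B_q$ be the set of effects of all models (1) that give $O$ its true law and contain a valid pair with at least $q$ instruments. These models may have any graph and any parameters. No method that assumes only the existence of $q$ instruments can exclude a member of $\mathcal B_q$.

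Call $b$ *supported* if $(0,\dots,0,1,b)^T$ is a multiple of a column of $A$. By (F2), this is a property of the law of $O$. We do not claim that fourth moments decide it.

**Theorem 8 (The Identified Set).**

*(a) Almost everywhere, $\mathcal B_q$ is exactly the set of supported values reported by Algorithm 1.*

*(b) Almost everywhere, the value of a certificate is supported if and only if its pair has a choke point with no descendant in $\mathbf V$.*

*(c) Suppose that $O$ has a density and a linked pair has a choke point $C$. Then the law of $O$ is a total variation limit of laws of models in which the pair is valid and the effect is $\tau_{CY}/\tau_{CX}$.*

In the situation of (c), a test of validity that has level $\alpha$ over all models (1) rejects the pair with probability at most $\alpha$, at every sample size.

Choke points include some latent common causes of $\mathbf W$, $X$ and $Y$. SS reject these by testing instrument residuals against a residual of $Y$ itself, at the price of losing instruments confounded with $X$. That trade-off is also available in polynomial time. Call a pair *unconfounded* if every directed path from $D$ to $Y$ in $\mathcal G^{\mathbf Z}$ meets $\mathbf W$.

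**Theorem 9 (Downstream Choke Points Only).** *For fixed $q$, there is a polynomial-time procedure with input $(\Sigma,\mathcal H)$ that has the following properties a.e.*

*(a) It reports only certificates whose pair is unconfounded and has a choke point descending from a member of $\mathbf W$.*

*(b) It reports $\beta$ if there is a valid unconfounded pair with at least $q$ instruments, each having a directed path to $X$ that avoids $\mathbf Z$.*

Finally, the order of the moments cannot be lowered.

**Proposition 10 (Three Moments Are Not Enough).** *For $p\ge q$, there are $2^{p-q}$ models with Laplace errors and one latent variable that have the same moments up to order three and pairwise different effects. Each has a valid pair with $q$ instruments.*

A procedure that sees only these moments and satisfies Theorem 7(a) must list $2^{p-q}$ values. Laplace errors have positive fourth cumulants, so on the same models Algorithm 1 needs only moments up to order four and lists polynomially many values.

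## 5 EXAMPLE

Take unit error variances, latent roots $U_1$ and $U_2$, and

$$W=U_1+e_W,\qquad Z_1=W+e_1,\qquad Z_2=W+U_2+e_2,$$

$$X=Z_2+U_1+U_2+e_X,\qquad Y=\beta X+Z_1+U_2+e_Y.$$

The only valid pair is $(\{W\},\{Z_1\})$. Its single instrument is confounded with $X$, so Theorem 4 of SS does not apply.

Consider $P=\{W\}$ and $b=\beta$. Among $W,Z_1,Z_2,Y_\beta$, the error $e_2$ occurs only in $Z_2$, so the collider $Z_2$ is deleted. The remaining space splits into the independent parts $\langle W,Z_1\rangle$ and $\langle Y_\beta-Z_1\rangle$. The mediator $Z_1$ appears in both, so Lemma 3(c) shows that it is not removable.

The core is thus $T=\{W,Z_1\}$, with $F(T,\beta)=\{W\}$ and $\sigma_{WX.Z_1}=1$. The algorithm reports $(\{W\},\{Z_1\},\beta)$.

## 6 CONCLUSION

Under non-Gaussianity, the search for conditional instruments reduces to linear algebra and univariate root finding, with no loss of completeness and no dependence on the number of latent variables. For generic parameters, the ambiguity that the distribution cannot remove comes from latent choke points with no descendant among the covariates.

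We have not analyzed sampling error or run experiments, and the exponent in Theorem 7 is not optimized. An estimator would have to replace exact rank decisions by statistical ones. Its sample complexity is the main question left open.

## APPENDIX: Supplementary Material

We first prove the two remaining lemmas used in Theorem 7. Neither proof uses genericity of the model parameters.

***Proof of Lemma 4.*** For $S\subseteq \mathbf V$, express each basis form of $\mathcal H$ in the basis $S\cup\{Y_b\}$, and list its upper triangular entries as one column of a matrix $H_S(b)$. Let $H_{S,k}(b)$ be this matrix with the unit vector at position $(k,k)$ appended. Then $k$ is removable exactly when the two matrices have equal rank.

At most $p$ rows are affine in $b$, one row is quadratic, and the others are constant. So every minor has degree at most $p+2$.

Run the deletions with $b$ as an indeterminate, computing ranks over $\mathbb R(b)$, and let $T^\circ$ be the final set. Record one polynomial $g_k$ for each $k\in\mathbf V\setminus P$:

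- If $k$ is deleted from $S$, let $g_k$ be a nonzero minor of $H_S$ of largest order. Where $g_k(b)\ne0$, the matrix $H_S(b)$ has its generic rank, which $H_{S,k}(b)$ cannot exceed. So $k$ is removable from $S$ at $b$.
- If $k\in T^\circ\setminus P$, let $g_k$ be a nonzero minor of $H_{T^\circ,k}$ of largest order. Where $g_k(b)\neq0$, the rank of $H_{T^\circ,k}(b)$ exceeds that of $H_{T^\circ}(b)$. So $k$ is not removable from $T^\circ$ at $b$.

Thus $\operatorname{core}(P,b)=T^\circ$ unless $b$ is one of at most $(p-1)(p+2)$ roots.

If $I(T^\circ,b)\ne\emptyset$, some $W\in F(T^\circ,b)$ is adjacent to $X$ in $\Gamma_{T^\circ}$. With $\mathbf Z=T^\circ\setminus\{W\}$, the triple $(\{W\},\mathbf Z,b)$ is then a certificate, and (2) gives $b=\sigma_{WY.\mathbf Z}/\sigma_{WX.\mathbf Z}$. There are at most $p$ such ratios. Let $B(P)$ consist of the real roots and these ratios.

By the degree bound, generic ranks and minors attaining them are found by evaluating at $p+3$ values of $b$, and each $g_k$ is found by interpolation. This takes $O(p^2)$ eliminations of cost $O(p^6)$. $\Box$

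From here on, *path* means a directed path in $\mathcal G^{\mathbf Z}$ unless stated otherwise.

***Proof of Lemma 5.*** (a) By (5), $r_{W\cdot\mathbf Z}$ is the residual of $\tilde W$ on $\{\tilde z:z\in\mathbf Z\}$. The variables $\tilde z$ with $z\notin D$ contain no $D$-error. They are therefore orthogonal to $\tilde W$ and to the other regressors, and they drop out.

(b) A path from $D$ to $Y$ that avoids $X$ lies in $\mathcal A$, so (F3) gives d-connection.

Suppose there is no such path. Then no path avoiding $X$ leads from $D$ to any $v\in\mathcal A\setminus D$. For $v\in N$, this holds because $N\setminus D$ is closed under parents. For $v\notin N$, it holds because $v$ has a path to $Y$ that avoids $X$. Since $D$ is also closed under parents, no edge joins $D$ to $\mathcal A\setminus D$ in the graph of (F3). This gives d-separation.

(c) By the preceding paragraph, no $D$-error occurs in

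$$R^*=\langle\tilde Y_\beta,\ \tilde v:v\in T^*\setminus D\rangle .$$

By (5), $L^*$ and $R^*$ together span $\langle T^*,Y_\beta\rangle$, and the members of $F^*$ are absent from $R^*$. So $L^*$ is a summand with complement $R^*$, and Lemma 2 gives $F^*\subseteq F(T^*,\beta)$.

By (a), $r_{W\cdot\mathbf Z}$ is orthogonal to $R^*$ as well as to $\mathbf Z$. It is therefore orthogonal to $\mathbf Z\cup(T^*\setminus D)=T^*\setminus F^*$, and it equals the residual of $W$ on that set. Hence $(\mathbf W,T^*\setminus F^*)$ is linked, and (3) applies. $\Box$

The next lemma supplies the generic facts needed for Theorems 6, 8 and 9. There are finitely many choices of the sets involved, so one null set serves for all of them.

**Lemma 11.** *The following hold a.e.*

*(a) Every $D$-error occurs in $r_{W\cdot\mathbf Z}$ for some $W\in\mathbf W$.*

*(b) If vertex-disjoint paths, possibly of length zero, lead from a set $J$ to each of $v_1,\dots,v_s$, then the vectors $(\tau_{mv_i})_{m\in J}$, $i=1,\dots,s$, are linearly independent.*

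***Proof of Lemma 11.*** (a) Given $m\in D$, add a root $m'$ whose only child is $m$. By (F3), $\mathbf Z$ d-connects $m'$ to some $W\in\mathbf W$. By (F4), $\sigma_{Wm'.\mathbf Z}\ne0$ at some parameter value. Absorbing $\lambda_{mm'}m'$ into $e_m$ gives a model on $\mathcal G$, and

$$\sigma_{Wm'.\mathbf Z}=r_{W\cdot\mathbf Z}[m]\,\lambda_{mm'}\operatorname{var}(m').$$

So $r_{W\cdot\mathbf Z}[m]$ is a nonzero rational function of the parameters.

(b) Set the coefficients on the given paths to 1 and all others to 0. The submatrix indexed by their starting points and endpoints becomes the identity. Its determinant is thus a nonzero polynomial. $\Box$

***Proof of Theorem 6.*** Lemma 2 shows that (i) implies (ii).

Assume (ii). By (F1) and Lemma 11(a), no $D$-error occurs in $r_{Y_b\cdot\mathbf Z}$. This residual has the form $\tilde Y-b\tilde X-\sum_{z\in\mathbf Z}c_z\tilde z$. So the vectors $(\tau_{mv})_{m\in D}$, for $v\in(\mathbf Z\cap D)\cup\{X,Y\}$, are linearly dependent.

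If there were no choke point, Menger's theorem would give disjoint paths from $D$ to $X$ and to $Y$. They avoid $\mathbf Z$, which has no outgoing edges. Together with the paths of length zero at $\mathbf Z\cap D$, they contradict Lemma 11(b). This proves (iii).

Assume (iii). For $m\in D$ we have $\tau_{mX}=\tau_{mC}\tau_{CX}$ and $\tau_{mY}=\tau_{mC}\tau_{CY}$. Since the pair is linked, some $r_{W\cdot\mathbf Z}$ is correlated with $X$, and hence with $\tilde X$. By Lemma 5(a), a $D$-error occurs in $\tilde X$, so $\tau_{CX}\ne0$. It follows, at every parameter value, that

$$\text{no $D$-error occurs in }\tilde Y_b\ \text{ for }b=\tau_{CY}/\tau_{CX}. \tag{6}$$

With $T=\mathbf W\cup\mathbf Z$, the space $\langle\tilde v:v\in T\cap D\rangle$ is therefore a summand of $\langle T,Y_b\rangle$. Its complement is $\langle\tilde Y_b,\ \tilde z:z\in\mathbf Z\setminus D\rangle$, from which the members of $\mathbf W$ are absent. Lemma 2 gives (i). Either (i) or (ii) implies (2), so $b$ is unique.

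By Lemma 5(b), the pair is valid exactly when $X$ is a choke point, and then $b=\beta$. Otherwise some path from $D$ to $Y$ avoids $X$, and it passes through $C$. The polynomial $\tau_{CY}-\beta\tau_{CX}$ is the sum over paths from $C$ to $Y$ that avoid $X$. It is nonzero, so $b\ne\beta$ a.e. $\Box$

***Proof of Theorem 8.*** We begin with (b). If a choke point $C$ has no descendant in $\mathbf V$, then $a_C=\tau_{CX}(0,\dots,0,1,b)^T$.

Conversely, let $a_u$ be a nonzero multiple of $(0,\dots,0,1,b)^T$. Almost everywhere, a vertex has a nonzero total effect on each of its descendants. So $u$ has no descendant in $\mathbf V$, and $\tau_{uY}=b\tau_{uX}$ with $\tau_{uX}\ne0$. By (6), $\tau_{mY}=b\tau_{mX}$ then holds for all $m\in D\cup\{u\}$.

Lemma 11(b) and Menger's theorem give a vertex $C$ on all paths from $D\cup\{u\}$ to $\{X,Y\}$. This is a choke point. It descends from $u$, so it has no descendant in $\mathbf V$.

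(a) Let $b\in\mathcal B_q$, and take a model that witnesses this. By Lemma 1, it has the same $\Sigma$ and $\mathcal H$ as the true model. Applying Theorem 7 to it shows that $b$ is reported. The column of $e_X$ in that model is $(0,\dots,0,1,b)^T$, so $b$ is supported by (F2).

Conversely, let $(\mathbf W,\mathbf Z,b)$ be reported with $b$ supported, and take $C$ from (b). If $C=X$, the true model shows that $b\in\mathcal B_q$. Otherwise $C$ is latent. Let $v^\circ$ be the variable at $v$ after $C$ is deleted from the model. This changes neither the ancestors of $\mathbf V$ nor the parents of $C$. Also $X=X^\circ+\tau_{CX}C$ and $Y=Y^\circ+b\tau_{CX}C$. Therefore

$$X=X^\circ+\tau_{CX}\sum_{j\in par(C)}\lambda_{Cj}\,j+\tau_{CX}e_C,$$

$$Y=bX+(\beta-b)X^\circ+\sum_{j\in par(Y)\setminus\{X,C\}}\lambda_{Yj}\,j^\circ+e_Y.$$

Take these as the structural equations of $X$ and $Y$, and keep the equations of all $v^\circ$ with $v\ne C,Y$. The variable $X^\circ$ is now latent. This is a model (1) with the same observed vector and with effect $b$.

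The set $D$ is unchanged. A path from $D$ to $Y$ that avoids $X$ in the new model would give a path from $D$ to $\{X,Y\}$ that avoids $C$ in the old one. There is none, so the pair is valid in the new model by Lemma 5(b).

(c) Put $b=\tau_{CY}/\tau_{CX}$, and turn every old error into a latent root. Using the coefficients in (5), define

$$v'=\sum_z\gamma_{vz}z'+\tilde v+\eta\,\xi_v\quad(v\in\mathbf V\cup\{X\}),$$

$$Y'=bX'+\sum_z(\gamma_{Yz}-b\gamma_{Xz})z'+\tilde Y_b+\eta\,\xi_Y.$$

Here the $\xi_v$ are new independent Laplace errors, and $\tilde v$ and $\tilde Y_b$ are read as linear combinations of the roots.

Apply (F3) to the new graph without $X\to Y$. The remaining parents of $\mathbf W\cup(\mathbf Z\cap D)$ are $D$-errors. Those of $(\mathbf Z\setminus D)\cup\{Y\}$ are not, by (6). Hence $\mathbf Z$ d-separates $\mathbf W$ from $Y$.

The new observed vector is $O+\eta\,\Xi$ for a fixed random vector $\Xi$ independent of $O$. So the pair stays linked for small $\eta>0$. As $\eta\to0$, the laws converge in total variation, by continuity of translation in $L^1$ and dominated convergence. $\Box$

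***Proof of Theorem 9.*** For every value $b$ reported by Algorithm 1 and every $P\subseteq\mathbf V$ of size $q$, let $S$ be the core of $P$ for $E=\{X,Y\}$. Start with $K=P$, and repeat the following until $K$ stops growing.

1. Put $T=\operatorname{core}(K,b)$.
2. Let $L$ be the smallest summand of $\langle S,X,Y\rangle$ containing $r_{W\cdot T\setminus P}$ for all $W\in P$.
3. If $L\not\subseteq\langle S\rangle$, abandon $(P,b)$. Otherwise add to $K$ the covariates that appear in $L$.

At the end, report $(P,T\setminus P,b)$ if it is a certificate. By Lemma 3(a), $S$ is reachable for $\{Y_b\}$. Since $K\subseteq S$, we have $T\subseteq S$, so Step 2 is well defined. There are at most $p$ rounds, and the total cost is polynomial.

(a) Consider a reported triple, and define $D$ for its pair $(P,T\setminus P)$. At termination $L\subseteq\langle T\rangle$, so $r_{Y\cdot T}\in L^\perp$. By Lemma 11(a), no $D$-error occurs in $r_{Y\cdot T}$. The vectors $(\tau_{mv})_{m\in D}$, for $v\in(T\cap D)\cup\{Y\}$, are therefore linearly dependent.

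A path from $D$ to $Y$ that avoids $P$ also avoids $T$. With the paths of length zero at $T\cap D$, it would contradict Lemma 11(b). So the pair is unconfounded.

Since the pair is linked, some path leads from $D$ to $X$. It extends to $Y$, so it meets $P$ at some $W$. Its part from $W$ to $X$ contains the choke point supplied by Theorem 6.

(b) Now let $D,L^*,F^*,T^*$ refer to the given valid pair $(\mathbf W,\mathbf Z)$. By Theorem 7, the value $b=\beta$ is tried. Among the members of $F^*$ that have a path to $X$, let $P$ be the last $q$ in a topological order. Let $S^*$ be the set of covariates that are ancestors of $\mathbf W\cup\mathbf Z\cup\{Y\}$ in $\mathcal G$.

We first show that $L^*$ is a summand of $\langle S^*,X,Y\rangle$. Take $v\in(S^*\cup\{X,Y\})\setminus D$. If $v\in N$, no path leads from $D$ to $v$. If $v\notin N$, then $v$ has a path to $Y$ that avoids $\mathbf W$, so every path from $D$ to $v$ meets $\mathbf W$ by unconfoundedness. Grouping these paths by their last vertex in $\mathbf W$ gives constants $c_W$ such that $\tilde v-\sum_Wc_W\tilde W$ contains no $D$-error. These differences and $L^*$ span the whole space, which proves the claim.

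By Lemma 3(b), $S$ arises from $S^*$ by deletions. Lemma 3(c) then shows that $L^*\cap\langle S\rangle$ is a summand of $\langle S,X,Y\rangle$.

Suppose $K\subseteq T^*$, as holds initially. Then $T$ arises from $T^*$ by deletions. By Lemmas 5(c) and 3(c), $L^*\cap\langle T\rangle$ is a summand of $\langle T,Y_\beta\rangle$, and the members of $P$ are absent from its complement. Lemma 2 gives $P\subseteq F(T,\beta)$ and $r_{W\cdot T\setminus P}\in L^*$ for $W\in P$. Hence $L\subseteq L^*\cap\langle S\rangle$. So $(P,\beta)$ is not abandoned, and $K$ stays inside $T^*$.

It remains to show that the final pair is linked. Take a path from $W\in P$ to $X$. By the proof of Lemma 5(b), any member of $T^*$ on this path lies in $D$, and hence in $F^*$. By the choice of $P$, it lies in $P$. So $T\setminus P$ does not block the path, and (F4) gives $\sigma_{WX.T\setminus P}\ne0$ a.e. $\Box$

***Proof of Proposition 10.*** Let $\mathbf V=\mathbf W\cup\{C_1,\dots,C_{p-q}\}$ with $|\mathbf W|=q$. Define $\Sigma$ by

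$$\operatorname{var}(C_j)=1,\qquad \sigma_{WC_j}=\sigma_{WX}=1\quad(W\in\mathbf W),\qquad \sigma_{YC_j}=-2^j.$$

Set all other covariances to zero, and take the other variances large enough that $\Sigma$ is positive definite. For each $\mathbf Z\subseteq\{C_1,\dots,C_{p-q}\}$ and $W\in\mathbf W$,

$$\sigma_{WX.\mathbf Z}=1,\qquad \sigma_{WY.\mathbf Z}=b_{\mathbf Z}:=\sum_{C_j\in\mathbf Z}2^j.$$

The numbers $b_{\mathbf Z}$ are distinct.

Fix $\mathbf Z$. Take a vector $(\mathbf V,X,Y')$ whose covariance is $\Sigma$ with the last diagonal entry reduced by a small $\eta>0$. The residual $U$ of $Y'-b_{\mathbf Z}X$ on $\mathbf Z$ is uncorrelated with $\mathbf Z\cup\mathbf W$, and $Y'=b_{\mathbf Z}X+c^T\mathbf Z+U$ for some $c$.

Order the variables as $\mathbf Z$, $\mathbf W$, $U$, the remaining covariates, and $X$. Regressing each on its predecessors gives a recursive linear system with uncorrelated errors, in which $U$ has no parents. Append

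$$Y=b_{\mathbf Z}X+c^T\mathbf Z+U+e_Y,\qquad\operatorname{var}(e_Y)=\eta,$$

and replace all errors by independent Laplace variables with the same variances.

The resulting model has covariance $\Sigma$, vanishing first and third moments, and effect $b_{\mathbf Z}$. In $\mathcal G_0$, the ancestors of $\mathbf W\cup\mathbf Z\cup\{Y\}$ are these variables and $U$. Once the edges out of $\mathbf Z$ are deleted, no edge joins $\mathbf W$ to the rest of this set. So $(\mathbf W,\mathbf Z)$ is valid by (F3). $\Box$
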